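# Generalization Bounds for Domain Adaptation with Adaptively Chosen Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ independent sources supply $N$ samples in total, and that each source is within $\Delta$ of the target in the integral probability metric of the loss class. For a class of VC dimension $d$, the target risk can then be estimated uniformly with error $\Delta+O(\sqrt{d/N})$. We ask what happens to the coefficient of $\Delta$ when each source may depend on the samples drawn before it.

We show that no estimator keeps this coefficient bounded. For large enough sources, the worst-case minimax error is of order
$$\sqrt{d/N}+\Delta\big(1+[\log^*K-\log^*(N\Delta^2/d)]_+\big),$$
where $\log^*$ is the iterated logarithm. This rate holds both for risk estimation and for learning by arbitrary algorithms. In risk estimation, a VC class incurs the extra factor if and only if its Littlestone dimension is infinite. Under polynomial uniform entropy, $\log^*$ is replaced by $\log\log$, and this is again sharp. The factor disappears if the sources are also close to the target in the discrepancy distance.

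## 1 Introduction

A generalization bound for domain adaptation usually has two terms. One measures the distance from the sources to the target, and the other is a sampling error governed by the complexity of the function class (Crammer et al., 2008; Mansour et al., 2009; Ben-David et al., 2010). Zhang, Zhang and Ye (2013) proved such bounds with the integral probability metric (IPM) as the distance. For $K$ independent sources of $n$ samples each, their Theorem 5.1 adds the average IPM to the sampling error of $N=Kn$ observations. They also compared the IPM with the discrepancy distance and argued that it can be the smaller of the two.

Sources are often collected one after another. A later source may be selected, annotated or generated after the earlier data have been examined. Each source may still be close to the target, but the sources are no longer independent. For a single function this is harmless, since the deviation inequality of Zhang et al. is proved by a martingale argument. Their symmetrization step, however, needs independence.

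This raises the question studied here. *Does any procedure retain a bound of the form "a constant times the IPM, plus the sampling error of $N$ observations"? If not, what is the best coefficient of the IPM?*

### 1.1 Overview of Main Results

The main result is that the best coefficient is unbounded, together with its exact order.

- For VC classes it is $\log^*K$ in the worst case. The lower bound covers learners whose output lies outside the class.
- For risk estimation over a fixed VC class there are only two possibilities. The coefficient is bounded if the Littlestone dimension is finite, and is of order $\log^*K$ otherwise.
- For classes with polynomial uniform entropy and a convergent entropy integral, it is $\log\log K$ in the worst case.

The matching estimator builds a chain of nets from fine to coarse as the data arrive. Weighted empirical risk minimization is much worse: it can lose a factor $\sqrt K$ even when every IPM is zero. All of these losses disappear when the discrepancy distance is small too.

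### 1.2 Organization of the Paper

Section 2 states the problem, and Section 3 introduces the complexity measures. Section 4 treats the weighted empirical risk. Section 5 gives the optimal bounds. Section 6 discusses prior works, and Section 7 concludes. The proofs are in the appendices.

## 2 Problem Setup

Let $\mathcal F$ be a class of measurable functions from $\mathcal Z$ to $[0,1]$. We take it to be countable to avoid questions of measurability. Write $Pf=\int f\,dP$. The integral probability metric is
$$D_{\mathcal F}(S,T)=\sup_{f\in\mathcal F}|Sf-Tf|.$$
Throughout, $K\ge2$, $N=Kn$ and $0\le\Delta\le1/2$.

**Definition 2.1.** A *$\Delta$-admissible process* consists of a nonrandom target distribution $T$, a filtration $(\mathcal H_k)$, and random source distributions $S_1,\dots,S_K$ such that, for each $k$:

1. $S_k$ is $\mathcal H_{k-1}$-measurable, and $D_{\mathcal F}(S_k,T)\le\Delta$ almost surely;
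2. the samples $z^{(k)}_1,\dots,z^{(k)}_n$ are $\mathcal H_k$-measurable and, given $\mathcal H_{k-1}$, are i.i.d. from $S_k$.

The learner sees the $N$ samples in order. The best possible generalization bound is
$$M(\mathcal F)=\inf_{\widehat R}\ \sup\ \mathrm E\sup_{f\in\mathcal F}|\widehat Rf-Tf|,$$
where the infimum is over all estimators and the middle supremum is over all $\Delta$-admissible processes.

In binary classification, $\mathcal G$ is a class of $\{\pm1\}$-valued functions and $\mathcal F$ consists of the losses $\ell_g(x,y)=\mathbf 1[g(x)\ne y]$. Labels may be noisy. The excess risk of any classifier $g$, and its minimax value, are
$$\mathcal E(g)=T\ell_g-\inf_{g'\in\mathcal G}T\ell_{g'},\qquad M'(\mathcal G)=\inf_{\hat g}\ \sup\ \mathrm E\,\mathcal E(\hat g).$$
The output $\hat g$ need not belong to $\mathcal G$. Minimizing an estimated risk shows that $M'(\mathcal G)\le2M(\mathcal F)$.

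## 3 Complexity Measures of Function Classes

### 3.1 Uniform Entropy Number

Call a set of functions *$\epsilon$-separated under $P$* if $P(f-f')^2>\epsilon$ for any two of its members. Let $\mathcal N(\epsilon)$ be the largest size of such a subset of $\mathcal F$, over all $P$. We consider two conditions, each for all $0<\epsilon\le1$.

- **(V)** $\ln\mathcal N(\epsilon)\le4h(\epsilon)$, where $h(\epsilon)=d\ln(e/\epsilon)$ and $d\ge1$.
- **(P)** $\ln\mathcal N(\epsilon)\le C_0h(\epsilon)$, where $h(\epsilon)=\epsilon^{-p}$ and $0<p<1$. In this case we put $d=1$.

If $\mathcal G$ has VC dimension at most $d$, then $\mathcal N(\epsilon)\le e(d+1)(2e/\epsilon)^d$ (Haussler, 1995), so (V) holds. The positive constants $c,C$ below may change from line to line. They are absolute in case (V) and depend only on $p,C_0$ in case (P).

The upper bounds assume that each source is large enough:
$$n\ge dK\ln^2(eK)\ \text{ in case (V)},\qquad n\ge K^{(1+p)/(1-p)}\ \text{ in case (P)}.\tag{1}$$

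Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Put $\Lambda(x)=\log^*x$ in case (V) and $\Lambda(x)=\ln\ln(x+3)$ in case (P). Our rate is
$$\Phi=\sqrt{d/N}+\Delta\Big(1+\big[\Lambda(K)-\Lambda(N\Delta^2/d)\big]_+\Big).\tag{2}$$

### 3.2 Littlestone Dimension

The Littlestone dimension of $\mathcal G$ is the largest depth of a complete binary tree, with inputs at its internal nodes, such that the labels along each branch are realized by a member of $\mathcal G$. We use two known facts.

- **(L1)** If the dimension is $L$, with $1\le L<\infty$, then every adapted sequence $z_1,\dots,z_N$ with conditional laws $P_t$ satisfies $\mathrm E\sup_{f\in\mathcal F}|N^{-1}\sum_t(f(z_t)-P_tf)|\le C\sqrt{L/N}$ (Rakhlin et al., 2015; Alon et al., 2021).
- **(L2)** If it is infinite, then for every $m$ there are inputs $x_1,\dots,x_m$ and classifiers $g_1,\dots,g_m\in\mathcal G$ with $g_j(x_i)=1$ exactly when $i\le j$. This is due to Shelah and Hodges; see Alon et al. (2019).

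## 4 Learning Process Based on the Weighted Empirical Risk

For a fixed probability vector $\mathbf w$, the weighted empirical risk is
$$\mathrm E_{\mathbf w}f=\sum_{k=1}^K\frac{w_k}{n}\sum_{i=1}^nf(z_i^{(k)}).$$
Let $g_{\mathbf w}$ minimize it over $\mathcal G$. Bounding each source separately gives $\mathrm E\sup_f|\mathrm E_{\mathbf w}f-Tf|\le\Delta+C\sqrt{d/n}$ for a class of VC dimension $d$. This gains nothing from the number of sources, and in general it cannot be improved.

**Theorem 4.1.** *For every integer $d\ge2$ there is a class $\mathcal G_d$ of VC dimension at most $d$ with the following property. For all $K$ and all $n\ge d$, some $0$-admissible process satisfies $\mathrm E\,\mathcal E(g_{\mathbf w})\ge c\sqrt{d/n}$ for every $\mathbf w$.*

The discrepancy distance of Mansour et al. (2009) rules out such processes. For binary classification it equals
$$\mathrm{disc}(S,T)=\sup_{f,f'\in\mathcal F}\big|S(f-f')^2-T(f-f')^2\big|,$$
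and we use this formula as the definition for general $\mathcal F$.

**Theorem 4.2.** *Assume (V) or (P), and (1). If a $\Delta$-admissible process satisfies $\mathrm{disc}(S_k,T)\le\delta$ almost surely for all $k$, then the weights $w_k=1/K$ give*
$$\mathrm E\sup_{f\in\mathcal F}|\mathrm E_{\mathbf w}f-Tf|\le\Delta+C\delta+C\sqrt{d/N}.$$

Thus a bound that charges for both distances survives adaptivity with constant coefficients. Both theorems are proved in Appendix C. From now on only the IPM is controlled.

## 5 Optimal Learning Process with Adaptively Chosen Sources

### 5.1 Generalization Bounds

Divide the samples into consecutive windows $W_0,\dots,W_r$, where $W_0$ is the first source. Let $\widehat P_j$ be the empirical measure of $W_j$. Fix scales $\epsilon_0,\dots,\epsilon_{r-1}$ and put $\mathcal F_0=\mathcal F$. After seeing $W_j$, for $j<r$, choose a maximal subset $\mathcal F_{j+1}\subset\mathcal F_j$ that is $\epsilon_j$-separated under $\widehat P_j$.

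For $f\in\mathcal F$, put $f_0=f$ and let $f_{j+1}$ be a nearest point to $f_j$ in $\mathcal F_{j+1}$ under $\widehat P_j$. By maximality, $\widehat P_j(f_j-f_{j+1})^2\le\epsilon_j$. Define
$$\widehat Rf=\sum_{j=0}^{r-1}\widehat P_j(f_j-f_{j+1})+\widehat P_rf_r.\tag{3}$$

For $j\ge1$, the finite class $\mathcal F_j$ is known before $W_j$ begins, so a union bound applies to it. The coarser class $\mathcal F_{j+1}$ is chosen afterwards, so the sources cannot make the differences $f_j-f_{j+1}$ large on $W_j$. In exchange, each window adds a bias of up to $2\Delta$.

**Theorem 5.1.** *Assume (V) or (P), and (1). With suitable windows and scales, the estimator (3) satisfies*
$$\mathrm E\sup_{f\in\mathcal F}|\widehat Rf-Tf|\le C\Phi$$
*for every $\Delta$-admissible process. A choice that does not depend on $\Delta$ gives the bound $C\big(\sqrt{d/N}+\Delta\Lambda(K)\big)$.*

The proof is in Appendix A.

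### 5.2 Lower Bounds

Our main theorem shows that every procedure accumulates this much bias.

**Theorem 5.2.** *Let $n\ge d$.*

1. *For every $\mathcal G$ of VC dimension $d$ and infinite Littlestone dimension, $M(\mathcal F)\ge c\,\Phi/d$, with $\Lambda=\log^*$.*
2. *For the class of Theorem 4.1, $M'(\mathcal G_d)\ge c\,\Phi$, with $\Lambda=\log^*$.*
3. *For every $0<p<1$ there is a class satisfying (P), not depending on $n,K,\Delta$, for which $M(\mathcal F)\ge c\,\Phi$, with $\Lambda(x)=\ln\ln(x+3)$.*

The proof, in Appendix B, gives one hypothesis $r$ separate advantages, each of order $\Delta$. The location of each advantage moves down a binary tree over time, in a way that can be imitated by following chance fluctuations of pure noise. The advantages move in disjoint ranges of depth, so their movements affect disjoint sets of hypotheses. The IPM therefore pays for one movement, while the total advantage is of order $r\Delta$.

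Each advantage must be surrounded by decoys that hide the path above it. The cost of these decoys determines how large $r$ can be.

### 5.3 Rate of Convergence

Under (1), Theorems 5.1 and 5.2 show that $\Phi$ is the worst-case order of both $M$ and $M'$ over classes of VC dimension at most $d$, for $d\ge2$. It is also the worst-case order of $M$ under (P). Together with (L1) and the elementary bound (6) below, they determine the estimation rate of each individual VC class.

**Corollary 5.3.** *Fix $\mathcal G$ of VC dimension $1\le d<\infty$, and assume (1). Up to constants depending only on $\mathcal G$,*
$$M(\mathcal F)\asymp\begin{cases}N^{-1/2}+\Delta,&\text{if the Littlestone dimension is finite},\\[2pt] N^{-1/2}+\Delta\big(1+[\log^*K-\log^*(N\Delta^2)]_+\big),&\text{otherwise.}\end{cases}$$

For example, take thresholds on the line and $\Delta=N^{-1/2}$. The minimax error is of order $N^{-1/2}$ for independent sources, and of order $N^{-1/2}\log^*K$ for adaptive ones.

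More generally, suppose that a bound $\lambda\Delta+B/\sqrt N$ holds for thresholds for all $\Delta$, where $1\le B\le\sqrt N/2$. Taking $\Delta=B/\sqrt N$ gives
$$\lambda\ge c(\log^*K-\log^*B)-C.$$
So $\lambda$ is unbounded even if the sampling term is inflated by a factor such as $\ln\log^*K$. A constant $\lambda$ becomes possible once $B$ is any fixed iterate of the logarithm of $K$.

## 6 Prior Works

Crammer et al. (2008), Ben-David et al. (2010) and Zhang et al. (2013) treat independent sources. Mohri and Muñoz Medina (2012) use the same metric for independent drifting distributions. In these bounds the distance has a constant coefficient.

The closest bounds for dependent data that we know are those of Kuznetsov and Mohri (2015), who control weighted empirical risks by an IPM term plus a sequential complexity. Rakhlin et al. (2015) and Alon et al. (2021) characterize the uniform convergence of such averages. These results give the first case of Corollary 5.3. In the second case the worst-case sequential complexity does not vanish, and their lower bounds concern sample averages rather than arbitrary estimators of a fixed target. Theorem 4.1 is a version of the familiar bisection attack; see Ben-Eliezer and Yogev (2020).

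Haghtalab et al. (2024) and Blanchard and Kpotufe (2025) study online regret when the adversary's input distributions are constrained. Theorem 4.2 is in the spirit of that work. Aberlé et al. (2026) study learning a fixed concept when the input distribution changes a bounded number of times. Amin et al. (2026) show that empirical risk minimization can fail on data labelled by earlier models. These papers do not address the coefficient of the IPM.

Choosing a net on one part of a sample and evaluating it on another goes back at least to Buescher and Kumar (1996). Bartl and Mendelson (2025) estimate the links of a chain separately for i.i.d. data. An iterated logarithm also governs private learning of thresholds (Bun et al., 2015; Alon et al., 2019), and we borrow the use of (L2) from the latter paper. Here (L2) needs a supplement, because enlarging a class also strengthens the constraint on the sources.

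## 7 Conclusion

When sources depend on earlier samples, closeness in the integral probability metric still allows all $N$ samples to be used. The metric must then be multiplied by $\log^*K$ for VC classes and by $\log\log K$ under polynomial entropy, and neither factor can be improved in general. We have not determined the rate for sources too small to satisfy (1), nor whether the factor $1/d$ in part 1 of Theorem 5.2 is necessary.

## Appendix A. Proof of Theorem 5.1

Let $\beta\in(0,1]$ solve $h(\beta)=n\beta$. In case (V), $\beta\ge d/n$, and hence $\beta\le(d/n)\ln(en/d)$. In case (P), $\beta=n^{-1/(1+p)}$. In both cases (1) gives
$$\beta\le C\sqrt{d/N}.\tag{4}$$

### A.1 Deviation Inequalities

Both lemmas use standard arguments. The first uses an inequality of Cesa-Bianchi et al. (2007), and the second uses the offset symmetrization of Liang et al. (2015).

**Lemma A.1.** *Let $z_1,\dots,z_m$ be adapted, with conditional laws $P_t$. Let $\widehat P$ be their empirical measure and $\bar P=m^{-1}\sum_tP_t$. Let $\mathcal U\ni0$ be a class of $[-1,1]$-valued functions, known at time $0$, with $\ln(2|\mathcal U|)\le H$. Then*
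$$\mathrm E\max\big\{|(\widehat P-\bar P)u|:u\in\mathcal U,\ \widehat Pu^2\le\epsilon\big\}\le2\sqrt{\epsilon H/m}+4H/m.$$
*The same holds with $\bar Pu^2$ in place of $\widehat Pu^2$.*

*Proof.* Let $0<\lambda\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $P_te^{\pm\lambda u-\lambda^2u^2}\le e^{\pm\lambda P_tu}$. Iterating gives
$$\mathrm E\exp\big(\pm\lambda m(\widehat P-\bar P)u-\lambda^2m\widehat Pu^2\big)\le1.$$
Sum over $u$ and the two signs, and apply Jensen's inequality. This bounds the expected maximum by $\lambda\epsilon+H/(\lambda m)$. Now take $\lambda=\min\{1/2,\sqrt{H/(\epsilon m)}\}$. For the second statement, use $e^x\le1+x+x^2$ instead. ∎

**Lemma A.2.** *Let $\widehat P$ be the empirical measure of $n$ i.i.d. samples from $P$. For $0<\epsilon\le1$,*
$$\mathrm E\sup\big\{|(\widehat P-P)u|:u\in\mathcal F-\mathcal F,\ \widehat Pu^2\le\epsilon\big\}\le C\sqrt{\epsilon h(\epsilon)/n}+C\beta.$$
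*The same holds with $Pu^2$ in place of $\widehat Pu^2$.*

*Proof.* By monotonicity we may assume $\epsilon\ge\beta$, so that $\lambda=\sqrt{h(\epsilon)/(n\epsilon)}\le1$. With $\varphi(x)=x-\lambda x^2$,
$$(\widehat P-P)u-2\lambda\widehat Pu^2=(\widehat P-P)\varphi(u)-\lambda(\widehat P+P)u^2.$$
The same identity holds with $Pu^2$ on the left if $\varphi(x)=x+\lambda x^2$. Introduce a ghost sample and Rademacher signs $\sigma_i$. Since $\mathcal F-\mathcal F$ is symmetric, the quantity to be bounded is at most
$$2\lambda\epsilon+2\,\mathrm E\sup_u\Big[\frac1n\sum_i\sigma_i\varphi(u(z_i))-\lambda\widehat Pu^2\Big].$$

Fix the sample, and let $Z_s\ge0$ be the supremum of $n^{-1}\sum_i\sigma_i\varphi(u(z_i))$ over $\widehat Pu^2\le s$. The map $\varphi$ is 3-Lipschitz on $[-1,1]$ and vanishes at $0$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Section 2.2) gives, for $s\le1$,
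$$(\mathrm E_\sigma Z_s^4)^{1/4}\le\frac C{\sqrt n}\int_0^{\sqrt s}\sqrt{h(x^2)}\,dx\le C\sqrt{sh(s)/n}.$$
Also $Z_s=Z_1$ for $s>1$. Hence $\mathrm E_\sigma Z_s^4\le C\lambda^4s^2\epsilon^2$ for all $s\ge\epsilon$.

The last supremum over $u$ is at most $Z_\epsilon+\sum_{j\ge1}(Z_{2^j\epsilon}-\lambda2^{j-1}\epsilon)_+$. By the inequality $(Z-t)_+\le Z^4/t^3$, its expectation is at most $C\lambda\epsilon\sum_{j\ge0}2^{-j}$. ∎

### A.2 Proof of Theorem 5.1

Put $m_j=|W_j|$, $\epsilon_r=1$ and $b_j=h(\epsilon_{j-1})/d$. The conditional law of each sample, given the past, is its source distribution. Replacing $T$ by an average of sources changes the mean of $f_j-f_{j+1}$ by at most $2\Delta$, and that of $f_r$ by at most $\Delta$.

Apply Lemma A.2 on $W_0$. Apply Lemma A.1 on $W_j$ to $\mathcal F_j-\mathcal F_j$ for $1\le j<r$, and on $W_r$ to $\mathcal F_r\cup\{0\}$. Each of these finite classes is known before its window begins, and we may take $H=Cdb_j$. Therefore
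$$\mathrm E\sup_f|\widehat Rf-Tf|\le(2r+1)\Delta+C\beta+C\sqrt{\frac{\epsilon_0h(\epsilon_0)}n}+C\sum_{j=1}^r\Big(\sqrt{\frac{\epsilon_jdb_j}{m_j}}+\frac{db_j}{m_j}\Big).\tag{5}$$

**Scales.** In case (V), take $\epsilon_0=K^{-2}$ and $a=1$. In case (P), take $\epsilon_0=K^{-1/(1-p)}$ and $a=(1-p)/3$. In both cases $\epsilon_0h(\epsilon_0)\le2d/K$, and (1) gives $b_1^{1+a}\le C\sqrt{N/d}$.

For $1\le j<r$ put $\epsilon_j=b_j^{-1-3a}$. Then $b_{j+1}=\Gamma(b_j)$, where
$$\Gamma(x)=1+4\ln x\ \text{ in case (V)},\qquad\Gamma(x)=x^{p(2-p)}\ \text{ in case (P)}.$$
Fix a large constant $b_*$ such that $\Gamma(x)\le x/2$ for $x\ge b_*$. Put $A=\max\{b_*,N\Delta^2/d\}$, and let $r\ge1$ be the first index with $b_r\le A$.

**Windows.** For $1\le j<r$ put $m_j=\lfloor c_1Nb_j^{-a}\rfloor$, where $c_1=(1-2^{-a})/4$. The $b_j$ decrease geometrically and are at least $1$, so these lengths sum to at most $N/4$. The last window thus has $m_r\ge N/4$. If $r\ge2$, then $Nb_1^{-a}\ge b_1/C\ge b_*/C$. For large $b_*$, rounding therefore loses at most a factor $2$.

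The terms of the sum in (5) with $j<r$ total at most
$$C\sqrt{d/N}\sum_{j<r}b_j^{-a}+\frac{Cd}N\sum_{j<r}b_j^{1+a}\le C\sqrt{d/N}.$$
The term $j=r$ is at most $C\sqrt{dA/N}\le C(\sqrt{d/N}+\Delta)$. By (4), the error is at most $C(r\Delta+\sqrt{d/N})$.

**Number of windows.** In case (V), $\Gamma$ is increasing, $b_1\le\Gamma(K)$, and $\Gamma(\Gamma(x))\le\log_2x$ for $x\ge b_*$. At most $1+[\log^*K-\log^*A]_+$ applications of $\log_2$ bring $K$ to at most $A$. In case (P), each step reduces $\ln\ln b_j$ by a fixed positive amount. In both cases
$$r\le C\big(1+[\Lambda(K)-\Lambda(A)]_+\big),$$
which proves the first statement. Taking $A=b_*$ proves the second. ∎

## Appendix B. Proof of Theorem 5.2

For a class of VC dimension $d\ge1$ and $N\ge d$, we have the elementary bound
$$2M(\mathcal F)\ge M'(\mathcal G)\ge c\big(\sqrt{d/N}+\Delta\big).\tag{6}$$
The first term is the classical i.i.d. lower bound (Devroye et al., 1996, Chapter 14). For the second, take an input on which $\mathcal G$ assumes both values. Let every source give it a fair label, and let the target give it label $1$ with probability $1/2\pm\Delta$. Estimating a Bernoulli mean shows in the same way that $M(\mathcal F)\ge c(N^{-1/2}+\Delta)$ whenever some $f\in\mathcal F$ takes both values $0$ and $1$.

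It remains to obtain the term involving $\Lambda$, so assume $\Delta>0$.

### B.1 Two Indistinguishable Processes

Index the half-open dyadic subintervals of $[0,1)$ by words over $\{-1,+1\}$, so that $I_{v-}$ and $I_{v+}$ are the left and right halves of $I_v$. Put $\psi_v=\mathbf 1_{I_{v+}}-\mathbf 1_{I_{v-}}$. Write $\omega|t$ for the first $t$ letters of a word $\omega$.

Fix $\gamma>0$ and an integer $1\le q\le n$, and put $A=\max\{1,N\gamma^2/q\}$. Starting from $t_0=0$, define
$$\pi_i=\begin{cases}2^{-i-t_{i-1}}&\text{in case (V)},\\2^{-i}(1+t_{i-1})^{-1/(2p)}&\text{in case (P)},\end{cases}\qquad J_i=\lceil2A^2\pi_i^{-5}\rceil,\qquad t_i=t_{i-1}+J_i.$$
Let $r\ge0$ be the largest index with $t_r\le K$.

We have $t_1=\lceil64A^2\rceil$. For $i\ge2$, the bound $t_{i-1}\ge2A^22^{5(i-1)}\ge64$ gives $t_i\le2^{2^{t_{i-1}}}$ in case (V), and $t_i\le t_{i-1}^C$ in case (P). Each step thus increases $\Lambda(t_i)$ by at most a constant. Since $t_{r+1}>K$,
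$$r+1\ge c\,[\Lambda(K)-\Lambda(A)]_+.\tag{7}$$
In each application below, $\Lambda(A)\le\Lambda(N\Delta^2/d)+C$. By (6) and (7), it therefore suffices to prove lower bounds of order $r\Delta$ (or $r\Delta/d$ in part 1), and we may assume $r\ge1$.

For $i\le r$ put $\eta_i=\gamma/\pi_i$. Since $q\le n$ and $J_i\le K$,
$$\eta_i^2\le\frac{A}{K\pi_i^2}\le\frac{A}{J_i\pi_i^2}\le\frac1{16},\qquad r\gamma\le\frac{r\pi_r}4\le\frac18.\tag{8}$$

**Walkers.** For every $i\le r$ and every word $u$ of length $t_{i-1}$, a *walker of level $i$* starts at $u$. For level $i$, split the $K$ sources into $J_i$ consecutive nonempty *phases*, each of at most $2K/J_i$ sources. At the end of each of its phases, a walker appends one letter to its position. It finishes at a word of length $t_i$. All levels run at the same time.

At each of the $N$ observations, a random set of walkers is *polled*. These sets are i.i.d. and independent of the past. Each walker of level $i$ is polled with some probability $\nu_i\le1/q$. The polled walkers independently report *votes* $\xi\in\{\pm1\}$. For one walker and one phase, define
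$$L_\chi=\prod_{\text{votes }\xi\text{ in the phase}}(1+\eta_i\chi\xi),\qquad\chi=\pm1.$$

The *transcript* consists of all polls, votes and moves. We give it two laws.

- Under $\mathbb P_0$, all votes are fair. Each walker appends $\chi$ with probability $L_\chi/(L_++L_-)$.
- Under $\mathbb P_\omega$, for a fixed word $\omega$ of length $t_r$, the level-$i$ walker starting at $\omega|t_{i-1}$ is *guided*, for each $i$. It follows $\omega$, and its votes have mean $\eta_i\chi$, where $\chi$ is its next letter. All other walkers behave as under $\mathbb P_0$. Let $\mathbb P_1$ be the uniform mixture of the laws $\mathbb P_\omega$.

**Lemma B.1.** *The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$.*

*Proof.* A transcript is compatible with exactly one $\omega$. To find it, follow the walker of level 1 to its final position, then follow the walker of level 2 that starts there, and so on.

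This $\omega$ has prior probability $2^{-t_r}$, and there are $t_r$ guided phases in total. Assign a factor $1/2$ to each. A guided phase ending with the letter $\chi$ then contributes
$$\frac{L_\chi/2}{L_\chi/(L_++L_-)}=\frac{L_++L_-}2$$
to $d\mathbb P_1/d\mathbb P_0$. All other factors cancel.

Under $\mathbb P_\omega$, a guided phase of level $i$ with $s$ observations satisfies
$$\mathrm E\,\frac{L_++L_-}2=\frac{(1+\nu_i\eta_i^2)^s+(1-\nu_i\eta_i^2)^s}2\le\cosh(s\nu_i\eta_i^2)\le e^{(s\nu_i\eta_i^2)^2/2}.$$
The phase lengths of level $i$ sum to $N$ and are at most $2N/J_i$. Also $N\nu_i\eta_i^2\le A\pi_i^{-2}$. By Jensen's inequality,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{i=1}^r\frac{(N\nu_i\eta_i^2)^2}{J_i}\le\sum_{i=1}^r\frac{\pi_i}2\le\frac12.$$
Pinsker's inequality gives the claim. ∎

Under $\mathbb P_\omega$, let $v_{ik}$ be the position of the guided walker of level $i$ during source $k$, and let $\chi_{ik}$ be its next letter. Put
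$$\Psi_k=\sum_{i=1}^r\chi_{ik}\psi_{v_{ik}},\qquad\Psi_*=\sum_{i=1}^r\mathbf 1_{I_{\omega|t_i}}.$$

**Lemma B.2.** *For every $k$, we have $\Psi_k=r$ on $I_\omega$, and $|\Psi_k-\Psi_*|\le1$ everywhere.*

*Proof.* Both functions vanish outside $[0,1)$. For $\theta\in[0,1)$, let $s$ be the largest integer with $\theta\in I_{\omega|s}$. The $i$-th term of $\Psi_k(\theta)$ is $1$, $-1$ or $0$ according as $s$ is greater than, equal to, or less than the length of $v_{ik}$. That length lies in $[t_{i-1},t_i)$.

Hence the $i$-th terms of $\Psi_k$ and $\Psi_*$ both equal $1$ if $s\ge t_i$, and both vanish if $s<t_{i-1}$. At most one index satisfies $t_{i-1}\le s<t_i$, and for that index the two terms differ by at most $1$. ∎

In each construction below, the data are obtained from the transcript by a randomization that is the same under all laws. Walkers move only between sources, so the samples of each source are conditionally i.i.d., as Definition 2.1 requires.

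### B.2 Proof of Part 1

Take $q=1$ and $\gamma=\Delta/d$. At each observation poll at most one walker, choosing each walker of level $i$ with probability $\pi_i$. These probabilities sum to $\sum_{i\le r}2^{-i}<1$.

Suppose the polled walker is at $v$ and votes $\xi$. Output the midpoint of $I_v$ with label $\xi$, with probability $1/2$. Output each endpoint of $I_v$ with label $-\xi$, with probability $1/4$. If no walker is polled, output $0$ with a fair label. Call the result a *threshold observation*.

Let $g_\theta(x)=1$ for $x\le\theta$ and $g_\theta(x)=-1$ otherwise. Given $(v,\xi)$, the label $y$ has mean $0$, and $yg_\theta(x)$ has mean $\xi\psi_v(\theta)/2$. Under $\mathbb P_\omega$ we therefore have
$$S_k[y]=0,\qquad S_k[yg_\theta(x)]=\tfrac\gamma2\Psi_k(\theta).\tag{9}$$
Under $\mathbb P_0$, every source has fair labels independent of the inputs. All inputs lie in the grid $2^{-t_r}\mathbb Z\cap[0,1]$.

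We now embed this grid in the input space of $\mathcal G$, by the bounded-alternation argument familiar from model theory. Take a very long sequence from (L2). Colour each increasing $(d+1)$-tuple by a sign pattern that $\mathcal G$ does not realize on it. By Ramsey's theorem there is a subsequence of length $2^{t_r}+1$ on which all tuples have the same colour. Identify it with the grid, in order. Then $\mathcal G$ realizes every $g_\theta$, $0\le\theta\le1$, on the grid.

An alternating sequence of length $2d+2$ contains every sign pattern of length $d+1$. Hence each $g\in\mathcal G$ changes sign at most $2d$ times on the grid. There it equals a constant plus a signed sum of at most $2d$ thresholds. Since $\ell_g=(1-yg)/2$, Lemma B.2 and (9) give
$$D_{\mathcal F}(S_k,S_1)\le\tfrac12\cdot2d\cdot\tfrac\gamma2\cdot2=\Delta.$$

Take $T=S_1$, which is nonrandom under $\mathbb P_0$ and under each $\mathbb P_\omega$. All these processes are then $\Delta$-admissible. Under $\mathbb P_0$, $\inf_fTf=1/2$. Under every $\mathbb P_\omega$, $\inf_fTf\le1/2-r\gamma/4$.

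For any estimator, $|\inf_f\widehat Rf-\inf_fTf|\le\sup_f|\widehat Rf-Tf|$. By Lemma B.1, the expected errors under $\mathbb P_0$ and $\mathbb P_1$ sum to at least $r\gamma/8$. Thus $M(\mathcal F)\ge r\Delta/(16d)$. ∎

### B.3 Proof of Part 2

Put $q=\lfloor d/2\rfloor$. The inputs of $\mathcal G_d$ are pairs $(j,I)$, where $1\le j\le q$ and $I\subset[0,2)$ is a half-open interval, possibly empty. For rational $\theta\in[0,2)^q$, let $g_\theta(j,I)=1$ exactly when $\theta_j\in I$. Three intervals produce at most seven membership patterns, so the VC dimension lies between $q$ and $2q$. The loss of $g_\theta$ is
$$\mathbf 1[y=1]-y\,\mathbf 1[\theta_j\in I].\tag{10}$$

Put $U=[0,1)$, $\gamma=16\Delta$ and $\kappa=r\Delta/2$. Each coordinate $j$ has its own walkers, a bit $e_j$, and a word $\omega_j$. Its walkers follow $\mathbb P_0$ if $e_j=0$ and $\mathbb P_{\omega_j}$ if $e_j=1$. Under every source and the target, $j$ is uniform. We describe the laws given $j$, and drop that index.

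**Sources.** With probability $1/4$, generate a threshold observation $(x,y)$ and output $([x,2),y)$. With probability $\kappa$, output $(U,-1)$. Otherwise output $(\emptyset,-1)$. By (9) and (10), the risk in this coordinate is
$$\tfrac18+\kappa\mathbf 1_U-e\Delta\Psi_k.$$

**Target.** If $e=0$, put mass $\kappa$ on $(U,-1)$. If $e=1$, put mass $\kappa$ on $(U,+1)$. In the latter case, for each $i\le r$, also put mass $\Delta$ with label $-1$ on each of the two intervals, possibly empty, that form $U\setminus I_{\omega|t_i}$.

Put the remaining mass on $\emptyset$, dividing it so that label $+1$ has total probability $1/8$. By (8) this is possible, and the majority label on $\emptyset$ is $-1$. By (10), the target risk in this coordinate is
$$\tfrac18+\kappa\mathbf 1_U-e\Delta\Psi_*.$$
Lemma B.2, averaged over the coordinates, shows that the process is $\Delta$-admissible.

**Excess risk.** The class contains a Bayes classifier for the target: take $\theta_j\ge1$ if $e_j=0$, and $\theta_j\in I_{\omega_j}$ if $e_j=1$. Consequently every classifier $\hat g$, inside the class or not, satisfies
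$$\mathcal E(\hat g)\ge\frac\kappa q\sum_{j=1}^q\mathbf 1[\hat g(j,U)\ne2e_j-1].$$

Draw all $e_j$ and $\omega_j$ independently and uniformly. A walker of level $i$ is polled with probability $\pi_i/(4q)$, so Lemma B.1 applies to each coordinate. Given the transcript of coordinate $j$, the law of the data does not depend on $e_j$. Each indicator therefore has expectation at least $1/4$, and $M'(\mathcal G_d)\ge\kappa/4=r\Delta/8$. ∎

### B.4 Proof of Part 3

A point $z$ consists of an integer $t\ge0$ and, for every word $u$ of length $t$, an extension $v_u$ of $u$ and a sign $\xi_u$. For rational $\theta\in[0,1)$ define
$$f_\theta(z)=\frac12-\frac12(1+t)^{-1/(2p)}\sum_u\xi_u\psi_{v_u}(\theta).$$
The summands have disjoint supports, so $f_\theta$ takes values in $[0,1]$. On points with $t=0$ it takes both values $0$ and $1$.

We first verify (P). Put $m=\lfloor(2/\epsilon)^{1/p}\rfloor$. At points with $t\ge m$, we have $(f_\theta-f_{\theta'})^2\le\epsilon/2$. At a point with $t<m$, the map $\theta\mapsto f_\theta(z)$ has at most three jumps in any dyadic interval of length $2^{-m}$.

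Suppose that $\theta_1<\dots<\theta_l$ lie in one such interval and give $\epsilon$-separated functions under $P$. Each consecutive pair differs, with probability greater than $\epsilon/2$, at a point with $t<m$. Thus $(l-1)\epsilon/2\le3$. It follows that
$$\ln\mathcal N(\epsilon)\le m\ln2+\ln(7/\epsilon)\le C_0\epsilon^{-p},$$
with $C_0$ depending only on $p$.

Now take $q=1$ and $\gamma=\Delta$. With probability $2^{-i}$, for $i\le r$, poll all walkers of level $i$. Output the point with $t=t_{i-1}$ that records their positions and votes. With the remaining probability, output $t=0$, the empty word, and a fair sign.

Under $\mathbb P_0$ we have $S_kf_\theta=1/2$. Under $\mathbb P_\omega$ we have $S_kf_\theta=1/2-\Delta\Psi_k(\theta)/2$. With $T=S_1$, Lemma B.2 shows that these processes are $\Delta$-admissible and that their values of $\inf_fTf$ differ by $r\Delta/2$. As in Section B.2, $M(\mathcal F)\ge r\Delta/8$. ∎

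## Appendix C. Proofs of Theorems 4.1 and 4.2

### C.1 Proof of Theorem 4.1

Use the class $\mathcal G_d$ of Section B.3. Put $s=\sqrt{n/(2q)}\ge1$ and $\kappa=qs/(512n)$. Each coordinate has a current word $v$, initially empty. A source chooses $j$ uniformly. It then outputs $I_{v+}$ with a fair label with probability $1/2$, outputs $(U,-1)$ with probability $\kappa$, and otherwise outputs $(\emptyset,-1)$.

Let $V_{jk}$ be the sum of the fair labels in coordinate $j$ of source $k$. After that source, append $+$ to $v$ if $V_{jk}>0$, and $-$ otherwise. Every source has risk $1/4+(\kappa/q)\sum_j\mathbf 1_U(\theta_j)$, so $T=S_1$ gives a $0$-admissible process.

By (10), the weighted empirical risk is a constant plus a sum of functions of the separate $\theta_j$. The $j$-th function vanishes outside $U$. On the final dyadic interval it equals $F_j-G_j$, where
$$G_j=\frac1n\sum_kw_k(V_{jk})_+,$$
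and $F_j$ is the weighted frequency of the input $(j,U)$, with mean $\kappa/q$.

The variable $V_{jk}$ is symmetric, with $\mathrm EV_{jk}^2=s^2$ and $\mathrm EV_{jk}^4\le4s^4$. Hölder's inequality gives $\mathrm E(V_{jk})_+\ge s/4$. Thus $\mathrm EG_j\ge s/(4n)$, and Jensen's inequality gives $\mathrm EG_j^2\le s^2/(2n^2)$. The Paley–Zygmund and Markov inequalities yield
$$\Pr\{G_j>s/(8n)\}\ge1/32,\qquad\Pr\{F_j\ge s/(8n)\}\le1/64.$$
With probability at least $1/64$, every minimizer therefore has $\theta_j\in U$. Summing over $j$ gives $\mathrm E\,\mathcal E(g_{\mathbf w})\ge\kappa/64\ge c\sqrt{d/n}$. ∎

### C.2 Proof of Theorem 4.2

Let $\bar S=K^{-1}\sum_kS_k$. Since $D_{\mathcal F}(\bar S,T)\le\Delta$, it suffices to bound the deviation of $\mathrm E_{\mathbf w}$ from $\bar S$. By (4) we may assume $\delta+\beta\le1/2$. Let $J$ be the first integer with $2^{-J}\le\delta+\beta$.

For $0\le j\le J$, fix a maximal $2^{-j}$-separated subset of $\mathcal F$ under $T$, and let $f^{(j)}$ be a nearest point to $f$ in it. These nets are nonrandom. The net for $j=0$ is a single function and contributes at most $N^{-1/2}$.

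For $1\le j\le J$, we have $\bar S(f^{(j)}-f^{(j-1)})^2\le6\cdot2^{-j}+\delta\le8\cdot2^{-j}$. Also $h(2^{-j})\le h(\beta/2)\le2n\beta\le4N2^{-j}$. The second form of Lemma A.1 therefore bounds the total contribution of these differences by
$$C\sum_{j=1}^J\sqrt{2^{-j}h(2^{-j})/N}\le C\sqrt{d/N}.$$

Finally, $S_k(f-f^{(J)})^2\le\epsilon:=2(\delta+\beta)$ for every $k$, and $h(\epsilon)\le n\epsilon$. Apply the second form of Lemma A.2 to each source, conditionally on the past, and average over $k$. The remainders $f-f^{(J)}$ contribute at most $C(\delta+\beta)$. The theorem follows from (4). ∎

## References

- C. Aberlé, E. Quinn and A. Saday (2026). Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
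- N. Alon, R. Livni, M. Malliaris and S. Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- K. Amin, A. Bie, W. Kong, U. Syed and S. Vassilvitskii (2026). Learning from synthetic data: Limitations of ERM. arXiv:2601.15468.
- D. Bartl and S. Mendelson (2025). Uniform mean estimation via generic chaining. Preprint.
- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan (2010). A theory of learning from different domains. *Machine Learning* 79.
- O. Ben-Eliezer and E. Yogev (2020). The adversarial robustness of sampling. *PODS*.
- M. Blanchard and S. Kpotufe (2025). Distributionally-constrained adversaries in online learning. arXiv:2506.10293.
- K. Buescher and P. R. Kumar (1996). Learning by canonical smooth estimation. *IEEE Transactions on Automatic Control* 41.
- M. Bun, K. Nissim, U. Stemmer and S. Vadhan (2015). Differentially private release and learning of threshold functions. *FOCS*.
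- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- K. Crammer, M. Kearns and J. Wortman (2008). Learning from multiple sources. *Journal of Machine Learning Research* 9.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- N. Haghtalab, T. Roughgarden and A. Shetty (2024). Smoothed analysis with adaptive adversaries. *Journal of the ACM* 71.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.
- V. Kuznetsov and M. Mohri (2015). Learning theory and algorithms for forecasting non-stationary time series. *NIPS*.
- T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
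- Y. Mansour, M. Mohri and A. Rostamizadeh (2009). Domain adaptation: Learning bounds and algorithms. *COLT*.
- M. Mohri and A. Muñoz Medina (2012). New analysis and algorithm for learning with drifting distributions. *ALT*.
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161.
- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- C. Zhang, L. Zhang and J. Ye (2013). Generalization bounds for domain adaptation. arXiv, April 2013.
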